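# The quantum memory cost of the optimal error exponents for testing two invertible states

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much quantum memory is needed to approach the optimal error exponents of binary i.i.d. quantum hypothesis testing. The copies arrive one at a time, classical memory is free, and the quantum system kept between copies has dimension at most $M$. For every pair of invertible, non-commuting, finite-dimensional states, we show that the best Chernoff exponent misses its unrestricted value by $M^{-2}$, up to constants and a power of $\log M$. The same holds for the Hoeffding exponent at every rate strictly between $0$ and the relative entropy. It also holds for the strong converse exponent at every rate strictly between the relative entropy and the rate where that exponent becomes affine.

Thus $\frac12\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ qubits are necessary and sufficient to come within $\varepsilon$ of each of these exponents. The coefficient $\frac12$ does not depend on the states, their dimension or the rate. For qubit states, the loss in the strong converse exponent has exact order $M^{-2}$.

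## I. INTRODUCTION

The error exponents for discriminating many copies of a state $\rho$ from many copies of a state $\sigma$ are governed by two quantum extensions of Rényi's relative entropies. The Petz extension and the sandwiched extension [1, 2] are built, respectively, from

$$
Q_\alpha(A\|B):=\operatorname{Tr}A^\alpha B^{1-\alpha}\quad(0<\alpha<1),\qquad
Q^*_\alpha(A\|B):=\operatorname{Tr}\big(B^{-s/2}AB^{-s/2}\big)^\alpha\quad(\alpha>1),
$$

where $s=(\alpha-1)/\alpha$. Put $\psi(\alpha):=\log Q_\alpha(\rho\|\sigma)$ and $\tilde\psi(s):=\frac1\alpha\log Q^*_\alpha(\rho\|\sigma)$.

The sum of the two error probabilities decays at best with the Chernoff exponent [3, 4]

$$\mathrm{Ch}:=-\inf_{0<\alpha<1}\psi(\alpha).$$

Suppose instead that the type II error must decay with exponent $r$. If $r$ is below the relative entropy $D(\rho\|\sigma)$, the best exponent of the type I error is $H_r$ [5–7]. If $r$ is above it, Mosonyi and Ogawa [8] showed that the probability of accepting $\rho$ decays at best with exponent $H_r^*$. These are given by

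$$
H_r:=\sup_{0<\alpha<1}\frac{-(1-\alpha)r-\psi(\alpha)}{\alpha},\qquad
H_r^*:=\sup_{0<s<1}\{sr-\tilde\psi(s)\}.\tag{1}
$$

The function $r\mapsto H^*_r$ is affine beyond $r_{\max}:=\lim_{s\nearrow1}\tilde\psi'(s)$.

The proof in [8] rests on the fact that measurements on many copies asymptotically attain $Q_\alpha^*$. Mosonyi and Ogawa asked whether a single-copy measurement can do the same, and the answer is negative [9]. It is then natural to ask how large a system must be processed coherently. We consider a device that receives the copies one by one and keeps between them an unlimited classical record and a quantum system of dimension at most $M$.

Both ends of this scale are understood. For $M=1$ the device makes adaptive single-copy measurements, whose exponents were found by Hayashi [10]; see also [11, 12] for comparisons with collective measurements. For unrestricted $M$, the sequential Schur transform [13] performs an optimal test on $n$ copies with $O(\log n)$ qubits. This was pointed out by Blume-Kohout, Croke and Zwolak [14], who also showed that one qubit suffices for two pure states. Bounded quantum memory has been studied through sample complexity in, e.g., [15, 16], and its power in a related sequential testing problem is left open in [17].

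In this paper we determine the trade-off in between, up to logarithmic factors. Let $\rho,\sigma$ be invertible, non-commuting states in dimension $d<\infty$. Let $\mathrm{Ch}_M$, $H_{r,M}$ and $H^*_{r,M}$ be the optimal exponents with memory dimension $M\ge2$. We show (in Theorem V.1) that

$$
\frac{c}{M^2}\ \le\ \mathrm{Ch}-\mathrm{Ch}_M\ \le\ C\,\frac{(\log M)^{d(d-1)+4}}{M^2},
$$

and that the same bounds hold for $H_r-H_{r,M}$ when $0<r<D(\rho\|\sigma)$. For $D(\rho\|\sigma)<r<r_{\max}$ we show (in Theorem V.2) that

$$
\frac{c}{M^2}\ \le\ H^*_{r,M}-H^*_r\ \le\ C\,\frac{(\log M)^{4}}{M^2},
$$

with no logarithm when $d=2$. The constants $c,C>0$ depend on the states and the rate.

The square has a simple origin. Over $m$ copies, the logarithms of the relevant eigenvalues fluctuate by about $\sqrt m$. Section III shows that a device with $M\ll\sqrt m$ loses a fixed factor in every $m$ copies, whatever it holds in its memory beforehand. Section IV shows that a device of dimension slightly above $\sqrt m$ can follow these fluctuations coherently.

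The upper bound is harder for $\alpha<1$, because measurements do not attain the Petz quantities even asymptotically [8, 18]. The device therefore cannot measure long blocks one after another. Ours keeps two counters in almost orthogonal subspaces of the memory, and $Q_\alpha$ is carried by their exponentially small overlap.

## II. PRELIMINARIES

Throughout, $\rho$ and $\sigma$ are invertible, non-commuting states on a Hilbert space $\mathcal H$ of dimension $d<\infty$, and $\rho_n:=\rho^{\otimes n}$, $\sigma_n:=\sigma^{\otimes n}$. Inside proofs we sometimes multiply them by positive numbers. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. Constants $c,C>0$ may change from line to line. They depend only on $\rho,\sigma$ and $\alpha$, while $c_M,C_M$ may also depend on $M$.

An *instrument* is a finite family of operators $K_y:\mathcal K\to\mathcal K_y$ with $\sum_yK_y^*K_y=I$. It turns a pair $(A,B)$ of positive semidefinite operators into the unnormalized pairs $(A_y,B_y):=(K_yAK_y^*,K_yBK_y^*)$. Instruments with several Kraus operators per outcome can be refined to this form.

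**Definition II.1.** An *$M$-instrument* on $n$ copies consists of $n$ steps, starting from the memory space $\mathbb C$. Each step applies an instrument to the memory together with the next copy. That instrument may depend on all earlier outcomes. Its output spaces have dimension at most $M$ and serve as the new memory. We denote by $\mathcal T_{n,M}$ the set of tests $T=\sum_yK_y^*T_yK_y$, where $(K_y)$ is an $M$-instrument on $n$ copies and $0\le T_y\le I$.

Only the system stored between copies is restricted, and the operations within a step are arbitrary. The error probabilities of a test are $\varepsilon_{\rm I}(T):=\operatorname{Tr}\rho_n(I-T)$ and $\varepsilon_{\rm II}(T):=\operatorname{Tr}\sigma_nT$.

Both $Q_\alpha$ and $Q_\alpha^*$ are additive on direct sums and multiplicative on tensor products. If $A=\sum_ppP_p$ and $B=\sum_qqP'_q$ are spectral decompositions, then [3, 4, 7]

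$$
\frac12\sum_{p,q}\min\{p,q\}\operatorname{Tr}P_pP'_q\ \le\ \min_{0\le T\le I}\{\operatorname{Tr}A(I-T)+\operatorname{Tr}BT\}\ \le\ Q_\alpha(A\|B).\tag{2}
$$

For $\alpha>1$, invertible $B$ and a test $T\neq0$, monotonicity under measurements [8] gives

$$(\operatorname{Tr}AT)^\alpha(\operatorname{Tr}BT)^{1-\alpha}\le Q^*_\alpha(A\|B).\tag{3}$$

For $(A,B)=(\rho,\sigma)$, let $\mathbb E_\alpha$ denote expectation under the probability distribution proportional to $p^\alpha q^{1-\alpha}\operatorname{Tr}P_pP'_q$. The mean and variance of $\log(p/q)$ are $\psi'(\alpha)$ and $\psi''(\alpha)$. The variance is positive, since otherwise $\rho$ would be a multiple of $\sigma$. We also use Hoeffding's bound $\mathbb Ee^{\lambda\omega}\le e^{\lambda^2L^2/2}$ for a centered random variable with $|\omega|\le L$.

For $0<\alpha<1$ the map $A\mapsto A^\alpha$ is operator monotone, and $ZA^\alpha Z^*\le(ZAZ^*)^\alpha$ for every contraction $Z$ [19, 20].

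**Lemma II.2 (change of inner product).** Let $0<\alpha<1$. Let $A,B\ge0$ and $G\ge\delta I>0$ act on a direct sum of $b$ spaces. Denote the diagonal blocks of $A,B$ by $A_i,B_i$, and the blocks of $G$ by $G_{ij}$. Then

$$
Q_\alpha\big(G^{1/2}AG^{1/2}\,\|\,G^{1/2}BG^{1/2}\big)\le\frac b\delta\sum_{i,j}\big\|A_i^{\alpha/2}G_{ij}B_j^{(1-\alpha)/2}\big\|_2^2.\tag{4}
$$

*Proof.* The pinching inequality gives $A\le b\hat A$, where $\hat A=\bigoplus_iA_i$. Taking $Z=\delta^{1/2}G^{-1/2}$ above gives

$$(G^{1/2}\hat AG^{1/2})^\alpha\le\delta^{\alpha-1}G^{1/2}\hat A^\alpha G^{1/2}.$$

Treat $B$ in the same way, with $1-\alpha$ in place of $\alpha$, and take the trace of the product. $\square$

## III. THE LOSS CAUSED BY A SMALL MEMORY

In this section $A_0,B_0$ are positive definite operators on an arbitrary finite-dimensional space, and

$$A:=A_0\otimes\rho_m,\qquad B:=B_0\otimes\sigma_m.$$

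We write $E_i$ and $F_j$ for the spectral projections of $A$ and $B$ corresponding to $[e^i,e^{i+1})$ and $[e^j,e^{j+1})$. No constant depends on $A_0$ or $B_0$.

The pair $(A_0,B_0)$ will be the content of the memory. Assuming it to be invertible is harmless: $K\rho_nK^*$ and $K\sigma_nK^*$ are both invertible on the range of $K$, and we restrict the memory to this range.

### A. Orders below one

Fix $\alpha\in(0,1)$, and let $\zeta_t:=\rho^{\alpha/2+it}\sigma^{(1-\alpha)/2-it}$ for $t\in\mathbb R$.

**Lemma III.1 (guessing an eigenvalue).** Let $\xi=\xi_0\otimes\zeta_t^{\otimes m}$, with $\xi_0$ and $t$ arbitrary. If $N_j\ge0$ and $\sum_jN_j\le I$, then

$$
\sum_j\operatorname{Tr}E_j\xi N_j\xi^*\le\frac{C}{\sqrt m}\|\xi\|_2^2,\qquad
\sum_j\operatorname{Tr}F_j\xi^*N_j\xi\le\frac{C}{\sqrt m}\|\xi\|_2^2.
$$

*Proof.* By symmetry it suffices to prove the first inequality. We use Esseen's method for concentration functions. Write $A=\sum_ppP_p$, and let $\mu$ be the measure that puts mass $\operatorname{Tr}P_p\xi N_j\xi^*$ at $\log p-j$, for each $p$ and $j$. We must bound $\mu([0,1))$.

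The operator $\sum_je^{-iuj}N_j$ is a contraction, so the Fourier transform of $\mu$ satisfies

$$|\hat\mu(u)|\le\|\xi^*A^{iu}\xi\|_1\le\|\xi\|_2^2\,\|\tau^{1/2}\rho^{iu}\tau^{1/2}\|_1^m,\qquad\tau:=\zeta_0\zeta_0^*/\|\zeta_0\|_2^2.$$

The last trace norm is the fidelity of $\tau$ and $\rho^{iu}\tau\rho^{-iu}$. Its square is at most $1-\frac14\|\tau-\rho^{iu}\tau\rho^{-iu}\|_1^2$, by the Fuchs–van de Graaf inequality. Since $\tau$ does not commute with $\rho$, the fidelity is at most $e^{-cu^2}$ on some interval $|u|\le u_0\le1$.

The function $x\mapsto\int_{-u_0}^{u_0}(1-|u|/u_0)e^{iux}\,du$ is non-negative, and it is at least $u_0/2$ on $[0,1]$. Hence

$$\mu([0,1))\le\frac2{u_0}\|\xi\|_2^2\int_{\mathbb R}e^{-cmu^2}du.\qquad\square$$

**Lemma III.2.** Let $u_k,w_k$ be non-zero vectors with $\sum_k|u_k\rangle\langle u_k|\le MI$ and $\sum_k|w_k\rangle\langle w_k|\le MI$. Put $p_k=\langle u_k,Au_k\rangle$ and $q_k=\langle w_k,Bw_k\rangle$. For $X=X_0\otimes(\rho^{\alpha+it}\sigma^{1-\alpha-it})^{\otimes m}$, with $X_0$ and $t$ arbitrary,

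$$
\sum_k\frac{|\langle u_k,Xw_k\rangle|^2}{p_k^\alpha q_k^{1-\alpha}}\le\frac{CM}{\sqrt m}\,Q_\alpha(\rho\|\sigma)^m\,\big\|A_0^{-\alpha/2}X_0B_0^{-(1-\alpha)/2}\big\|_2^2.
$$

*Proof.* The operator $\xi:=A^{-\alpha/2}XB^{-(1-\alpha)/2}$ has the form required in Lemma III.1, and the claimed bound is $CM\|\xi\|_2^2/\sqrt m$. Let $n_k:=\lfloor\log(p_k/q_k)\rfloor$, and for $l\in\mathbb Z$ put

$$G_{kl}:=p_k^{-\alpha/2}q_k^{-(1-\alpha)/2}\sum_{i-j=n_k+l}\langle u_k,E_iXF_jw_k\rangle.$$

We must bound $\sum_k|\sum_lG_{kl}|^2$.

The vectors $u_{ki}:=e^{-\alpha(i+1)/2}A^{\alpha/2}E_iu_k$ satisfy $\sum_{k,i}|u_{ki}\rangle\langle u_{ki}|\le MI$. Moreover,

$$\|F_jB^{(1-\alpha)/2}w_k\|\le e^{-\alpha j/2}\|F_jB^{1/2}w_k\|,\qquad\sum_j\|F_jB^{1/2}w_k\|^2=q_k.$$

The Cauchy–Schwarz inequality therefore gives

$$|G_{kl}|^2\le e^{\alpha(l+1)}\sum_i\|F_{i-n_k-l}\,\xi^*u_{ki}\|^2.$$

Sum over $k$, and apply Lemma III.1 with $N_j=M^{-1}\sum_{(k,i):\,i-n_k-l=j}|u_{ki}\rangle\langle u_{ki}|$. This yields

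$$\sum_k|G_{kl}|^2\le e^{\alpha(l+1)}\,CM\|\xi\|_2^2/\sqrt m.$$

Exchanging the roles of $u_k$ and $w_k$ gives the same bound with the factor $e^{(1-\alpha)(2-l)}$. Use the first bound for $l\le0$ and the second for $l>0$, and sum over $l$ by Minkowski's inequality. $\square$

**Proposition III.3.** Let $a=\psi'(\alpha)$. For all $n,M$ and $T\in\mathcal T_{n,M}$,

$$\varepsilon_{\rm I}(T)+e^{na}\varepsilon_{\rm II}(T)\ge c_M\exp\Big(n\Big[\psi(\alpha)+(1-\alpha)a+\frac c{M^2}\Big]\Big).$$

*Proof.* Replace $\sigma$ by $e^a\sigma$. Then $\mathbb E_\alpha\log(p/q)=0$, and $Q:=Q_\alpha(\rho\|\sigma)$ equals $e^{\psi(\alpha)+(1-\alpha)a}$, with the original $\psi$.

We follow a truncated version of $Q_\alpha$ through blocks of $m$ copies. Let $\Lambda:=e^{4\sqrt m}$ and

$$g(p,q):=\min\{p^\alpha q^{1-\alpha},\Lambda p,\Lambda q\},\qquad\Phi(A_0,B_0):=\sum_{p,q}g(p,q)\operatorname{Tr}P_pP_q',$$

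where $P_p,P'_q$ are the spectral projections of $A_0,B_0$. We claim that, for $m$ above a constant, every instrument with output dimensions at most $M$, applied to $(A,B)$, satisfies

$$\sum_y\Phi(A_y,B_y)\ge\frac{\sqrt m}{CM}\,Q^m\,\Phi(A_0,B_0).\tag{5}$$

Let $\Phi_+$ be the part of $\Phi(A_0,B_0)$ with $p\ge q$. Exchanging $(\rho,A_0,\alpha)$ with $(\sigma,B_0,1-\alpha)$ if necessary, we may assume $\Phi_+\ge\Phi(A_0,B_0)/2$.

The triangle function $f(x):=(1-|x/\sqrt m+2|)_+$ is supported in $[-3\sqrt m,-\sqrt m]$. It can be written as $\int e^{itx}d\nu(t)$ with a complex measure $\nu$ of total variation $1$. Put $X:=X_0\otimes X_1$, where

$$X_0:=\sum_{p\ge q}g(p,q)P_pP'_q,\qquad X_1:=\int(\rho^{\alpha+it}\sigma^{1-\alpha-it})^{\otimes m}\,d\nu(t).$$

Let $S$ be the sum of $m$ independent copies of $\log(p/q)$ under $\mathbb E_\alpha$. By the central limit theorem, for large $m$,

$$\operatorname{Tr}X=\Phi_+Q^m\,\mathbb Ef(S)\ge c\,\Phi_+Q^m.\tag{6}$$

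Let $(e_{yi})_i$ and $(e'_{yj})_j$ be orthonormal eigenbases of $A_y$ and $B_y$ in the range of $K_y$. For $k=(y,i,j)$ put $u_k=K_y^*e_{yi}$ and $w_k=K_y^*e'_{yj}$. These vectors satisfy the assumptions of Lemma III.2, and $p_k,q_k$ are the corresponding eigenvalues. Since $\operatorname{Tr}X=\sum_k\langle e'_{yj},e_{yi}\rangle\langle u_k,Xw_k\rangle$, we get

$$(\operatorname{Tr}X)^2\le\sum_y\Phi(A_y,B_y)\cdot\sum_k|\langle u_k,Xw_k\rangle|^2\Big(\frac1{p_k^\alpha q_k^{1-\alpha}}+\frac1{\Lambda p_k}+\frac1{\Lambda q_k}\Big).\tag{7}$$

We estimate the three parts of the last sum. We have $\|A_0^{-\alpha/2}X_0B_0^{-(1-\alpha)/2}\|_2^2\le\Phi_+$. By Lemma III.2 and Minkowski's inequality in $t$, the first part is at most $CM\Phi_+Q^m/\sqrt m$.

Since $g(p,q)\le p$ for $p\ge q$, the second part is at most

$$\frac M\Lambda\|A^{-1/2}X\|_2^2\le\frac M\Lambda\Phi_+Q^m\,\mathbb E\big[e^{-(1-\alpha)S}f(S)^2\big]\le M\Phi_+Q^me^{-\sqrt m}.$$

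Since $g(p,q)\le\Lambda q$, the third part is at most

$$\frac M\Lambda\|XB^{-1/2}\|_2^2\le M\Phi_+Q^m\,\mathbb E\big[e^{\alpha S}f(S)^2\big]\le M\Phi_+Q^me^{-\alpha\sqrt m}.$$

Together with (6) and (7), these bounds prove (5).

Choose $m$ of order $M^2$ so that the factor $\sqrt m/(CM)$ in (5) is at least $e$. Any $m$ consecutive steps of an $M$-instrument form an instrument with output dimensions at most $M$. Suppose that $m$ divides $n$. Iterating (5) from $\Phi(1,1)=1$ shows that the final pairs satisfy $\sum_y\Phi(A_y,B_y)\ge e^{n/m}Q^n$. By (2), the left side is at most $2\Lambda[\varepsilon_{\rm I}(T)+e^{na}\varepsilon_{\rm II}(T)]$.

For general $n$, append fewer than $m$ copies, measure them and ignore the results. This only changes $c_M$. $\square$

### B. Orders above one

Now fix $\alpha>1$, and let $s=(\alpha-1)/\alpha$.

**Lemma III.4.** For every POVM $(N_k)$, the numbers $p_k=\operatorname{Tr}AN_k$ and $q_k=\operatorname{Tr}BN_k$ satisfy

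$$\sum_kp_k^\alpha q_k^{1-\alpha}\le Cm^{-(\alpha-1)/2}\,Q^*_\alpha(A\|B).$$

*Proof.* We have $p^\alpha q^{1-\alpha}=\alpha(\alpha-1)\int_0^\infty\lambda^{\alpha-2}(p-\lambda q)_+\,d\lambda$, and

$$\sum_k(p_k-\lambda q_k)_+\le\operatorname{Tr}(A-\lambda B)_+=\lambda\int_0^\infty n(\lambda,t)\,dt.$$

Here $n(\lambda,t)$ is the number of positive eigenvalues of $A-\lambda(B+t)$. It equals the number of eigenvalues of $(B+t)^{-1/2}A(B+t)^{-1/2}$ above $\lambda$. With $\tau:=B^{-s/2}AB^{-s/2}$, integration over $\lambda$ gives

$$\sum_kp_k^\alpha q_k^{1-\alpha}\le(\alpha-1)\int_0^\infty\big\|\tau^{1/2}B^{s/2}(B+t)^{-1/2}\big\|_{2\alpha}^{2\alpha}\,dt.\tag{8}$$

For $e^l\le t<e^{l+1}$ we have $\|F_jB^{s}(B+t)^{-1}\|\le Ce^{-l/\alpha}e^{-2c|j-l|}$. Hence, by the triangle inequality and Young's convolution inequality, (8) is at most

$$C\sum_l\Big(\sum_je^{-c|j-l|}\|\tau^{1/2}F_j\|_{2\alpha}\Big)^{2\alpha}\le C\|\mathcal P(\tau)\|_\alpha^\alpha,\qquad\mathcal P(\tau):=\sum_jF_j\tau F_j.$$

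Let $\tau_t:=B^{it}\tau B^{-it}$. We next show that, for some $t_0\in(0,1/4]$,

$$\|\tau^{1/2}\tau_t^{1/2}\|_\alpha\le e^{-cmt^2}\|\tau\|_\alpha,\qquad|t|\le t_0.\tag{9}$$

Both norms factorize, and Hölder's inequality handles the factor coming from $(A_0,B_0)$. For a single copy let $Y=\sigma^{-s/2}\rho\sigma^{-s/2}$ and $Y_t=\sigma^{it}Y\sigma^{-it}$. Then

$$\|Y^{1/2}Y_t^{1/2}\|_\alpha^\alpha\le\operatorname{Tr}\Big(\frac{Y+Y_t}2\Big)^\alpha\le\operatorname{Tr}Y^\alpha-c\|Y-Y_t\|_2^2.$$

The first inequality is the matrix arithmetic-geometric mean inequality [19, Section IX.4]. The second holds because $x^\alpha-4cx^2$ is convex on the convex hull of the spectrum of $Y$ when $c$ is small. As $Y$ does not commute with $\sigma$, (9) follows.

For $|t|\le1/4$, the operator $\mathcal P(\tau_t)$ is the conjugate of $\mathcal P(\tau)$ by the unitary $\sum_je^{-itj}B^{it}F_j$, which is within $1/4$ of the identity. Thus $\|\mathcal P(\tau_t)-\mathcal P(\tau)\|_\alpha\le\frac12\|\mathcal P(\tau)\|_\alpha$. Let $R=\lceil\sqrt m\rceil$ and $t(l)=lt_0/R$. Averaging over $l=1,\dots,R$ gives

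$$\|\mathcal P(\tau)\|_\alpha\le\frac2R\Big\|\sum_{l}\tau_{t(l)}\Big\|_\alpha=\frac2R\Big\|\big[\tau_{t(l)}^{1/2}\tau_{t(l')}^{1/2}\big]_{l,l'}\Big\|_\alpha.$$

By (9), the $j$th diagonal of the last block matrix has norm at most $R^{1/\alpha}e^{-cj^2}\|\tau\|_\alpha$. Summing over $j$ gives $\|\mathcal P(\tau)\|_\alpha^\alpha\le CR^{1-\alpha}Q_\alpha^*(A\|B)$. $\square$

**Remark III.5.** The right side of (8) is the Rényi quantity of Hirche and Tomamichel [21], in the form established in [22].

**Proposition III.6.** For all $n,M$ and $0\ne T\in\mathcal T_{n,M}$,

$$(1-\varepsilon_{\rm I}(T))\,\varepsilon_{\rm II}(T)^{-s}\le C_M\exp\Big(n\Big[\tilde\psi(s)-\frac c{M^2}\Big]\Big).$$

*Proof.* A positive semidefinite matrix $Z$ of size at most $M$ satisfies $\operatorname{Tr}Z^\alpha\le(\operatorname{Tr}Z)^\alpha\le M^{\alpha-1}\sum_jZ_{jj}^\alpha$. Apply this to $B_y^{-s/2}A_yB_y^{-s/2}$ in an eigenbasis of $B_y$. By Lemma III.4, every instrument with output dimensions at most $M$ satisfies

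$$\sum_yQ^*_\alpha(A_y\|B_y)\le C(M/\sqrt m)^{\alpha-1}\,Q^*_\alpha(A_0\|B_0)\,Q_\alpha^*(\rho\|\sigma)^m.$$

Choose $m$ of order $M^2$ so that the prefactor is at most $1/e$, and iterate as in Proposition III.3. Finally, apply (3) to the direct sum of the final pairs and take the $\alpha$th root. $\square$

## IV. ATTAINABILITY WITH A SMALL MEMORY

### A. A coherent counter

We need a small register to which arbitrary real numbers can be added. Fix $0<\delta\le1/10$ and $\beta\in[0,1]$, and let $h:=\pi/(3\log(1/\delta))$. For $W\ge0$ put

$$\mathcal C_W:=\ell^2(h\mathbb Z\cap[-W,W]),\qquad\mathsf x|x\rangle:=x|x\rangle,\qquad\phi_W:=\sum_xe^{-\beta x/2}|x\rangle\in\mathcal C_W.$$

The next lemma achieves accuracy $\delta$ with a lattice spacing that shrinks only logarithmically in $\delta$.

**Lemma IV.1 (counter).** For all $W,W'\ge0$ and $\omega\in\mathbb R$ there is an operator $S_\omega:\mathcal C_W\to\mathcal C_{W'}$ such that

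$$\big\|e^{v\omega/2}\,e^{-v\mathsf x/2}S_\omega e^{v\mathsf x/2}\big\|\le1-\delta,\qquad|v|\le2,\tag{10}$$

$$e^{\beta\omega/2}S_\omega^*\phi_{W'}=(1-4\delta)\phi_W-b_\omega^+-b_\omega^-,\tag{11}$$

where the boundary terms satisfy

$$\big\|e^{(\beta\mp\lambda)\mathsf x/2}\,b^\pm_\omega\big\|^2\le e^{\pm\lambda\omega}\frac{e^{-\lambda W'}}{1-e^{-\lambda h}},\qquad0<\lambda\le1.\tag{12}$$

*Proof.* The function $G(z):=(1+\delta\cos z)^{-1}$ is analytic on the strip $|\operatorname{Re}z|\le3/2$ and decays exponentially there, because $\operatorname{Re}\cos(u+it)=\cos u\cosh t$. For $|u|\le1$ we have

$$|G(u+it)|\le\min\{1,4e^{-|t|}/\delta\}.$$

Let $g(x):=\frac1{2\pi}\int G(it)e^{-itx}dt$. Shifting the contour shows that $g(x)=O(e^{-3|x|/2})$, and that $\int g(x)e^{zx}dx=G(z)$ for $|\operatorname{Re}z|\le1$. For such $z$, Poisson summation with $\Theta=2\pi/h=6\log(1/\delta)$ gives

$$G_\omega(z):=h\sum_{x\in h\mathbb Z}g(x-\omega)e^{z(x-\omega)}=\sum_{l\in\mathbb Z}G(z+il\Theta)e^{il\Theta\omega}.$$

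Apart from one term with $|\operatorname{Im}z+l\Theta|\le\Theta/2$, the terms on the right have total modulus at most $8\delta^2/(1-\delta^6)\le\delta$. Hence $|G_\omega(z)|\le1+\delta$, and $|G_\omega(-\beta/2)|\ge1-2\delta$.

Define

$$\kappa(x):=(1-4\delta)\,\frac{h\,g(x-\omega)}{G_\omega(-\beta/2)},\qquad\langle x|S_\omega|x'\rangle:=\kappa(x-x').$$

For $|v|\le2$, convolution with $\kappa(x)e^{-v(x-\omega)/2}$ on $\ell^2(h\mathbb Z)$ has a Fourier multiplier bounded by

$$(1-4\delta)\frac{1+\delta}{1-2\delta}\le1-\delta.$$

The operator in (10) is a compression of this convolution, so (10) holds.

By construction, $\sum_x\kappa(x)e^{-\beta(x-\omega)/2}=1-4\delta$. This gives (11) with

$$b^\pm_\omega(x'):=\sum_{\pm x>W'}\overline{\kappa(x-x')}\,e^{-\beta(x-\omega)/2}.$$

Take $v=\beta\mp\lambda$. The vector in (12) is obtained by applying the adjoint convolution to $x\mapsto e^{\mp\lambda(x-\omega)/2}\mathbf 1_{\{\pm x>W'\}}$ and restricting to $[-W,W]$. This proves (12). $\square$

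**Remark IV.2.** Using a ladder system to record a sum coherently is a familiar idea; see Åberg [23], and [24] for finite clocks that imitate continuous translations. Here we also need the weighted bounds (10), since they control the counter under both hypotheses.

### B. Orders above one

The following is a finite-memory version of the pinching argument of [8].

**Proposition IV.3.** There are constants $C,M_0$, depending only on $\rho$ and $\sigma$, with the following property. For every $M\ge M_0$ and $s\in(0,1)$ there are $m$ and $T\in\mathcal T_{m,M}$ such that

$$\frac1m\log\frac{\operatorname{Tr}\rho_mT}{(\operatorname{Tr}\sigma_mT)^s}\ge\tilde\psi(s)-C\frac{(\log M)^4}{M^2}.$$

The logarithm can be omitted if all ratios of eigenvalues of $\sigma$ are integer powers of one number.

*Proof.* Let $\alpha=1/(1-s)$. Write $\tau:=\sigma^{-s/2}\rho\sigma^{-s/2}=\sum_it_i|e_i\rangle\langle e_i|$ in an orthonormal eigenbasis, and put $\bar\tau:=\tau^\alpha/\operatorname{Tr}\tau^\alpha$. The claim is invariant under rescaling $\sigma$, so we may assume $\operatorname{Tr}\bar\tau\log\sigma=0$.

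Write $\sigma=\sum_\omega e^\omega P_\omega$, and give $\omega$ the distribution $\operatorname{Tr}\bar\tau P_\omega$. Then $\omega$ is centered, and $|\omega|\le L:=\log(\|\sigma\|\|\sigma^{-1}\|)$. The number $L$ does not depend on $s$.

Use Lemma IV.1 with $\beta=s$, $\delta=1/(16m)$ and $W=W'=(6+L^2/4)\sqrt{m\log m}$. Start the counter in $|0\rangle$. At each step apply the operators

$$\sum_\omega S_\omega\otimes\langle e_i|P_\omega,\qquad i=1,\dots,d.$$

By (10), they can be completed to an instrument by rank-one operators, on whose outcomes we reject. After $m$ steps, measure $\mathsf x$. The outcome $(\mathbf i,x)$ corresponds to the vector

$$\langle w_{\mathbf ix}|=\sum_{\boldsymbol\omega}\langle x|S_{\omega_m}\cdots S_{\omega_1}|0\rangle\,\langle e_{\mathbf i}|P_{\boldsymbol\omega},$$

where bold indices denote sequences and the corresponding products. Let $p_{\mathbf ix}$ and $q_{\mathbf ix}$ be its weights under $\rho_m$ and $\sigma_m$. By (10) with $v=1$, we have $q_{\mathbf ix}\le e^x$.

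Put $\Omega_t=\omega_1+\dots+\omega_t$ and $\pi_t:=e^{s\Omega_t/2}\langle\phi_W|S_{\omega_t}\cdots S_{\omega_1}|0\rangle$, so that $\pi_0=1$. By (10)–(12),

$$|\pi_t-(1-4\delta)\pi_{t-1}|\le\sum_\pm e^{\pm\lambda\Omega_t/2}\Big(\frac{e^{-\lambda W}}{1-e^{-\lambda h}}\Big)^{1/2}.$$

Take $\lambda=\sqrt{(\log m)/m}$. By Hoeffding's bound, the right side has expectation at most $2m^{-2}$ for large $m$. Since $(1-4\delta)^m\ge3/4$, we obtain $|\mathbb E\pi_m|\ge1/2$.

Let $Z:=\sum_{\boldsymbol\omega}\pi_m(\boldsymbol\omega)P_{\boldsymbol\omega}$. Then $\sum_xe^{-sx/2}\langle w_{\mathbf ix}|=\langle e_{\mathbf i}|Z\sigma_m^{-s/2}$. If $\dim\mathcal C_W\le M$, it follows that

$$t_{\mathbf i}\,|\langle e_{\mathbf i},Ze_{\mathbf i}\rangle|^2\le\langle e_{\mathbf i},Z\tau^{\otimes m}Z^*e_{\mathbf i}\rangle\le M^2\max_xp_{\mathbf ix}\,q_{\mathbf ix}^{-s},$$

where zero outcome vectors are omitted. Raise this to the power $\alpha$ and sum over $\mathbf i$. Jensen's inequality and $\operatorname{Tr}\bar\tau^{\otimes m}Z=\mathbb E\pi_m$ give

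$$\Big(\sum_{\mathbf i,x}p_{\mathbf ix}^\alpha q_{\mathbf ix}^{1-\alpha}\Big)^{1/\alpha}\ge M^{-2}\,|\mathbb E\pi_m|^2\,e^{m\tilde\psi(s)}.$$

The integer $\lfloor\log(p_{\mathbf ix}/q_{\mathbf ix})\rfloor$ takes at most $Cm$ values, with $C$ independent of $s$. Let $T$ accept on the value that contributes most to the last sum. The likelihood ratios of the accepted outcomes differ by at most a factor $e$, so

$$\frac{\operatorname{Tr}\rho_mT}{(\operatorname{Tr}\sigma_mT)^s}\ge\frac{|\mathbb E\pi_m|^2}{CmM^2}\,e^{m\tilde\psi(s)}.\tag{13}$$

As $\dim\mathcal C_W\le C\sqrt m(\log m)^{3/2}$, we can take $m=\lfloor cM^2/(\log M)^3\rfloor$. This proves the first claim.

Under the additional assumption, all differences of the values $\omega$ lie in a fixed lattice. For each $t$, the sum $\Omega_t$ then lies in one translate of that lattice. We can therefore use exact shifts $|x\rangle\mapsto|x+\omega\rangle$, truncated to $[-W,W]$, with $W=cM$. Now $\pi_m$ is the indicator that $|\Omega_t|\le W$ for all $t\le m$, and (13) holds as before.

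Let $f(x)=(1-x^2/W^2)_+^2$. This function is continuously differentiable, and $f''\ge-4/W^2$, with $f''\geq0$ outside $|x|<W/\sqrt3$. For $W\ge10L$, Taylor's formula gives

$$\mathbb Ef(x+\omega)\ge(1-8L^2/W^2)f(x).$$

Iterating yields $\mathbb E\pi_m\ge(1-8L^2/W^2)^m$. Taking $m=M^3$ in (13) proves the second claim. $\square$

### C. Orders below one

Fix $\alpha\in(0,1)$. The *cost* of a set of outcomes of an instrument is the sum of $Q_\alpha(A_y\|B_y)$ over that set. By (2), our task is to keep the total cost close to $Q_\alpha(\rho\|\sigma)^n$.

The task is invariant under rescaling $\rho$ and $\sigma$, so we assume $\mathbb E_\alpha\log p=\mathbb E_\alpha\log q=0$. Let

$$Q:=Q_\alpha(\rho\|\sigma),\qquad\tilde Q:=\|\rho^{\alpha/4}\sigma^{(1-\alpha)/4}\|_4^4.$$

Since $Q-\tilde Q=\frac12\|[\rho^{\alpha/2},\sigma^{(1-\alpha)/2}]\|_2^2>0$, we can define $\gamma>0$ by $\tilde Q=e^{-16\gamma}Q$. Let $L:=\max\{1,\gamma,\|\log\rho\|,\|\log\sigma\|\}$.

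The copies will be read in blocks of length $k$, where $k$ exceeds a sufficiently large constant. Put

$$\theta:=e^{-\gamma k},\qquad\delta:=\exp\Big(-\frac{\alpha(1-\alpha)\gamma^2k}{4L^2}\Big),\qquad N:=(k+1)^{d(d-1)/2}.$$

Then $\theta\le\delta^2$, $\delta\le1/10$ and $4N^2\le\theta^{-1}$.

Within a block we first apply the sequential Schur transform [13]. The memory holds an irreducible representation of $U(d)$. After each new copy, we decompose its tensor product with $\mathcal H$ into irreducible summands and measure the summand. By Weyl's dimension formula, this is an $N$-instrument. Its outcomes $z$ label an orthogonal decomposition of $\mathcal H^{\otimes k}$ into subspaces that reduce both $\rho_k$ and $\sigma_k$.

Let $\rho_z,\sigma_z$ be the restrictions to these subspaces, and let $\Pi_z,\Pi'_z$ be their spectral projections for $[\theta,\theta^{-1}]$. Put

$$\xi_z:=\rho_z^{\alpha/2}\sigma_z^{(1-\alpha)/2},\qquad Q(z):=\|\xi_z\|_2^2,\qquad\text{so that}\quad\sum_zQ(z)=Q^k.$$

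A *split pair* with *overlap* $X$, where $\|X\|\le1/2$, is a pair on a space $\mathcal K_1\oplus\mathcal K_2$ written in the form

$$\big(\Gamma(X)^{1/2}A\,\Gamma(X)^{1/2},\ \Gamma(X)^{1/2}B\,\Gamma(X)^{1/2}\big),\qquad\Gamma(X):=\begin{pmatrix}I&X\\X^*&I\end{pmatrix}.$$

We call the diagonal blocks $A_1,A_2,B_1,B_2$ of $A$ and $B$ its *components*. In the bound (4) with $G=\Gamma(X)$, we call the term $(i,j)=(1,2)$ the *main term* and the other three the *minor terms*.

**Lemma IV.4 (splitting a block).** There is a $2N$-instrument on $k$ copies whose outcomes are divided into bad and good ones as follows. The bad outcomes cost at most $C\delta Q^k$. The good outcomes are labelled by some of the $z$, each with $Q(z)\le\theta^{11}$. The outcome $z$ leaves a split pair on $\operatorname{ran}\Pi_z\oplus\operatorname{ran}\Pi_z'$, with overlap $Y_z=\Pi_z\Pi'_z$ of norm at most $\theta$. Its components satisfy

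$$A_1\le\Pi_z\rho_z,\qquad B_2\le\Pi'_z\sigma_z,\qquad\max\{\|A_2\|^\alpha,\|B_1\|^{1-\alpha}\}\le\theta^6Q(z).\tag{14}$$

*Proof.* Let $\tilde Q(z):=\|\rho_z^{\alpha/4}\sigma_z^{(1-\alpha)/4}\|_4^4$, so that $\sum_z\tilde Q(z)=\theta^{16}Q^k$. Hoeffding's inequality under $\mathbb E_\alpha$ gives

$$\sum_z\|\xi_z-\Pi_z\xi_z\Pi'_z\|_2^2\le4e^{-\gamma^2k/(2L^2)}Q^k\le4\delta^2Q^k.\tag{15}$$

Declare $z$ bad unless $\tilde Q(z)\le\theta^{15}Q(z)$ and $\|\Pi_z\xi_z\Pi'_z\|_2^2\ge Q(z)/2$. These bad outcomes cost at most $(\theta+8\delta^2)Q^k$.

Fix one of the remaining $z$, and omit it from $\Pi,\Pi',Y,\xi$. For spectral projections $E\le\{\rho_z\ge a\}$ and $F\le\{\sigma_z\ge b\}$, we have

$$a^\alpha b^{1-\alpha}\|EF\|^4\le\tilde Q(z)\le\theta^{15}Q(z).\tag{16}$$

In particular $\|Y\|^4\le\theta^{14}Q(z)$. On the other hand, $Q(z)/2\le\|\Pi\xi\Pi'\|_2^2\le N\theta^{-1}\|Y\|^2$. Together these give $Q(z)\le4N^2\theta^{12}\le\theta^{11}$, and hence $\|Y\|\le\theta$.

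Now take $E=\{\rho_z\ge\theta\}$ and $F=\{\sigma_z\ge b\}$, where $b^{1-\alpha}=\theta^6Q(z)$. By (16), $\|EF\|\le\theta^2$. Define

$$J:=\Pi(I-EFE)^{-1}E(I-F).$$

Then $JE=\Pi$, $JF=0$ and $JJ^*=\Pi(I-EFE)^{-1}\Pi$. Hence $J=\Pi+Z$, where $Z=\Pi Z(I-E)$ and $\|Z\|\le\theta$. Since $\rho_z\le\theta$ on the range of $I-E$ and $\rho_z\ge\theta$ on the range of $\Pi$, we obtain

$$J\rho_zJ^*\le(1+\theta^2)\Pi\rho_z,\qquad\|J\sigma_zJ^*\|\le(1+\theta^2)b,\qquad\rho_z^{\alpha/2}J^*=(I+Z_1)\Pi\rho_z^{\alpha/2},\tag{17}$$

with $\|Z_1\|\le\theta$. Define $J'$ in the same way, with $(\rho,\alpha)$ and $(\sigma,1-\alpha)$ exchanged, and let

$$V:=\sqrt{1-2\delta}\begin{pmatrix}J\\J'\end{pmatrix},\qquad G:=I-V^*\Gamma(Y)V.$$

Since $\|\Pi+\Pi'\|\le1+\theta$, we have

$$\|V^*\Gamma(Y)V\|\le(1-2\delta)(1+\theta)(1+2\theta)^2\le1-\delta.$$

Thus $G\ge\delta I$. Apply the instrument with the good outcome $\Gamma(Y)^{1/2}V$ and the bad outcome $G^{1/2}$. The bounds (14) follow from (17) and its counterpart for $J'$.

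It remains to bound the cost of $G^{1/2}$. Write $\|X\|_w:=\|\rho_z^{\alpha/2}X\sigma_z^{(1-\alpha)/2}\|_2$. The last identity in (17) and its counterpart give

$$\|I-(1-2\delta)J^*YJ'\|_w\le\|\xi-\Pi\xi\Pi'\|_2+C\delta\,Q(z)^{1/2}.$$

We also have $\|\rho_z^{\alpha/2}J^*\|\le2\theta^{-1/2}$ and $\|J\sigma_z^{(1-\alpha)/2}\|\le2\theta^3Q(z)^{1/2}$, with the symmetric bounds for $J'$. Therefore each of $J^*J$, $J'^*J'$ and $J'^*Y^*J$ has $w$-norm at most $4N^{1/2}\theta^{5/2}Q(z)^{1/2}\le\delta Q(z)^{1/2}$.

By Lemma II.2 with a single block, the cost of $G^{1/2}$ is at most

$$\delta^{-1}\|G\|_w^2\le C\delta^{-1}\big(\|\xi-\Pi\xi\Pi'\|_2^2+\delta^2Q(z)\big).$$

Summing over $z$ and using (15) finishes the proof. $\square$

Next we merge many split pairs into one. Use the lattice of Lemma IV.1 with the present $\delta$, and put

$$W_t:=\gamma k\sqrt t,\qquad n_t:=\dim\mathcal C_{W_t}.$$

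For $t\ge1$ we have $W_t/h\le n_t\le Ck^2\sqrt t$. Both $n_t$ and $e^{W_t}$ are at most $\theta^{-t}$.

**Lemma IV.5 (one round).** For every $\ell\ge1$ there is a procedure with memory dimension at most $4Nn_\ell$ that reads blocks of $k$ copies, and either completes $\ell$ blocks or is interrupted at the end of some block $t\le\ell$. The completed outcomes cost at most $Cn_\ell^2Q^{k\ell}$. The outcomes interrupted at block $t$ cost at most $C\delta n_\ell^2Q^{kt}$.

Interruptions need not be improbable. Only their cost matters.

*Proof.* *Step 1: the procedure.* For each good $z$ choose a singular value decomposition

$$\Pi_z\xi_z\Pi'_z=\sum_i\sqrt{w_{zi}}\,|a_{zi}\rangle\langle a'_{zi}|,\qquad w_{zi}>0.$$

It has at most $N$ terms. A history of length $t$ is a sequence $y=((z_1,i_1),\dots,(z_t,i_t))$. Put $w(y)=\prod_jw_{z_ji_j}$ and $Q(y)=\prod_jQ(z_j)$. Then

$$\sum_yw(y)\le Q^{kt},\qquad\sum_yQ(y)\le N^tQ^{kt},\qquad w(y)\le Q(y)\le\theta^{11t}.\tag{18}$$

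Let $\phi_t,S_\omega$ be given by Lemma IV.1 for $\beta=\alpha$, and $\phi'_t,S'_\omega$ for $\beta=1-\alpha$. Here $\phi_t:=\phi_{W_t}$, and at block $t$ the operators map $\mathcal C_{W_{t-1}}$ to $\mathcal C_{W_t}$. After a history $y$ of length $t\ge1$, the memory will hold a split pair on $\mathcal C_{W_t}\oplus\mathcal C_{W_t}$ with overlap

$$X_y:=\sqrt{w(y)}\,|\phi_t\rangle\langle\phi'_t|,\qquad\|X_y\|\le\theta^{11t/2}n_te^{W_t/2}\le\theta.$$

For the empty history we set the overlap and all four components equal to $1$.

Suppose that $y$ has length $t-1$. Apply Lemma IV.4 to block $t$, and interrupt if the outcome is bad. Otherwise write $\Pi_z\rho_z=\sum_\omega e^\omega P_\omega$ and $\Pi'_z\sigma_z=\sum_{\omega'}e^{\omega'}P'_{\omega'}$, and define

$$U_i:=\sum_\omega S_\omega\otimes\langle a_{zi}|P_\omega,\qquad U'_i:=\sum_{\omega'}S'_{\omega'}\otimes\langle a'_{zi}|P'_{\omega'}.$$

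By (10), both $\sum_iU_i^*U_i$ and $\sum_iU_i'^*U'_i$ are at most $(1-\delta)^2I$.

For $t\ge2$, the tensor product of the two split pairs lives on four summands, labelled $11,12,21,22$, and we put $\Gamma:=\Gamma(X_y)\otimes\Gamma(Y_z)$. For $t=1$ there are only the summands $11$ and $22$, and $\Gamma:=\Gamma(Y_z)$. Let $V_i$ act as $U_i\oplus U_i'$ on the summands $11$ and $22$, and as zero on the others. Put

$$G:=\Gamma-\sum_iV_i^*\,\Gamma(X_{y,(z,i)})\,V_i.$$

The block diagonal part of $G$ is at least $(2\delta-\delta^2)I$, and the rest has norm at most $4\theta$. Hence $G\ge\delta I$. Apply the instrument with operators

$$\Gamma(X_{y,(z,i)})^{1/2}\,V_i\,\Gamma^{-1/2}\quad\text{(continue)},\qquad G^{1/2}\,\Gamma^{-1/2}\quad\text{(interrupt)}.$$

On continuing, we get a split pair with the required overlap. Its components $A_1,B_1$ are obtained by tensoring the corresponding components of the memory and the block, and conjugating by $U_i$. The components $A_2,B_2$ are obtained in the same way with $U_i'$.

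*Step 2: the cost of continuing.* Put $m_u(y):=\prod_j\langle a_{z_ji_j},\rho_{z_j}^u\,a_{z_ji_j}\rangle$. For $|u|\le1$, (10) gives

$$U_i\big(e^{(1-u)\mathsf x}\otimes\Pi_z\rho_z\big)U_i^*=\sum_\omega\|P_\omega a_{zi}\|^2e^\omega S_\omega e^{(1-u)\mathsf x}S_\omega^*\le\langle a_{zi},\rho_z^ua_{zi}\rangle\,e^{(1-u)\mathsf x}.$$

By induction and (14), the components after a history $y$ of length $t$ satisfy

$$A_1\le m_u(y)\,e^{(1-u)\mathsf x},\qquad\max\{\|A_2\|^\alpha,\|B_1\|^{1-\alpha}\}\le\theta^{6t}Q(y).\tag{19}$$

The component $B_2$ satisfies the analogue of the first bound. Taking $u=0$ gives $A_1,B_2\le e^{\mathsf x}\le\theta^{-t}I$.

Since $\langle\phi_t,e^{\alpha\mathsf x}\phi_t\rangle=n_t$, and similarly for $\phi'_t$, the main term is at most $w(y)n_t^2$. Each minor term is at most $n_t\theta^{5t}Q(y)$. By (18), the sums over all histories of length $t\ge1$ obey

$$\text{main terms}\le n_t^2Q^{kt},\qquad\text{minor terms}\le3\theta^{3t}Q^{kt}.\tag{20}$$

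By Lemma II.2, these histories cost at most $Cn_t^2Q^{kt}$. This proves the claim about completed outcomes. Together with Lemma IV.4, it also bounds the cost of interruptions caused by a bad block.

*Step 3: the cost of the other interruptions.* Now $y$ has length $t-1$. By Lemma II.2 and $G\ge\delta I$, it suffices to show that the terms in (4), summed over $y$ and $z$, are at most $C\delta^2n_t^2Q^{kt}$.

First consider the blocks of $G$ other than $(11,22)$. We treat the two operators in the definition of $G$ separately.

Such a block of $\Gamma$ contributes a term of the memory times a term of the new split pair, and at least one of the two is minor. For $t=1$ only the second factor is present. By (14), the new pair has main term at most $Q(z)$ and minor terms at most $\theta^4Q(z)$. By (20), the total contribution is at most $C\theta^3n_t^2Q^{kt}$.

The subtracted operator has the blocks $(11,11)$, $(22,22)$ and $(22,11)$. Each has norm at most $1$ and rank at most $Nn_{t-1}\le\theta^{-t}$. By (14) and (19), each contributes at most $\theta^{4t}Q(y)Q(z)$, and hence at most $\theta^{3t}Q^{kt}$ after summation. As $\theta\le\delta^2$, all these contributions are small enough.

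For the block $(11,22)$, put $f_\omega:=e^{\alpha\omega/2}S_\omega^*\phi_t$ and $f'_{\omega'}:=e^{(1-\alpha)\omega'/2}S_{\omega'}'^{\,*}\phi'_t$. Summing the singular value decomposition gives

$$G_{11,22}=\sqrt{w(y)}\sum_{\omega,\omega'}\Big(|\phi_{t-1}\rangle\langle\phi'_{t-1}|-|f_\omega\rangle\langle f'_{\omega'}|\Big)\otimes P_\omega P'_{\omega'}.$$

Let $A_1,B_2$ be the components after $y$, and define the weights

$$\mu(y,z,\omega,\omega'):=Q^{-kt}\,w(y)\,\|P_\omega\xi_zP'_{\omega'}\|_2^2.$$

Their sum is at most $1$. By (10) and (19), both $\|A_1^{\alpha/2}f_\omega\|^2$ and $\|B_2^{(1-\alpha)/2}\phi'_{t-1}\|^2$ are at most $n_t$. Use (14), and the orthogonality of the summands with different $(\omega,\omega')$. The total contribution of $G_{11,22}$ is then at most

$$2n_tQ^{kt}\sum\mu\cdot\Big(\|A_1^{\alpha/2}(\phi_{t-1}-f_\omega)\|^2+\|B_2^{(1-\alpha)/2}(\phi'_{t-1}-f'_{\omega'})\|^2\Big).\tag{21}$$

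We estimate the first summand, since the second is symmetric. By (11),

$$\phi_{t-1}-f_\omega=4\delta\phi_{t-1}+b^+_\omega+b^-_\omega.$$

The first vector has squared weighted norm at most $16\delta^2n_t$. For the other two, let $\lambda:=\gamma/(L^2\sqrt t)$. Use (19) with $u=\pm\lambda$, and (12) with $\alpha\lambda$ in place of $\lambda$. Since $(1-e^{-\alpha\lambda h})^{-1}\le Cn_t$, we get

$$\|A_1^{\alpha/2}b_\omega^\pm\|^2\le Cn_t\big(m_{\pm\lambda}(y)\,e^{\pm\lambda\omega}\,e^{-\lambda W_t}\big)^\alpha.$$

The sum $\sum\mu\cdot m_{\pm\lambda}(y)e^{\pm\lambda\omega}$ factorizes over the $t$ blocks. Each factor equals

$$Q^{-k}\sum_{z\text{ good}}\|\rho_z^{\pm\lambda/2}\Pi_z\xi_z\Pi'_z\|_2^2\le\big(\mathbb E_\alpha\,p^{\pm\lambda}\big)^k\le e^{\lambda^2L^2k/2}.$$

Hölder's inequality now gives

$$\sum\mu\cdot\|A_1^{\alpha/2}b^\pm_\omega\|^2\le Cn_t\,e^{\alpha(\lambda^2L^2kt/2-\lambda W_t)}=Cn_t\,e^{-\alpha\gamma^2k/(2L^2)}\le Cn_t\delta^2.$$

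Thus (21) is at most $C\delta^2n_t^2Q^{kt}$, as required. $\square$

**Proposition IV.6.** For all sufficiently large $M$ and every $n$, there is an $M$-instrument on $n$ copies such that

$$\sum_yQ_\alpha(K_y\rho_nK_y^*\|K_y\sigma_nK_y^*)\le C_M\,Q_\alpha(\rho\|\sigma)^n\exp\Big(Cn\frac{(\log M)^{d(d-1)+4}}{M^2}\Big).$$

*Proof.* Let $k$ be the least integer with $\delta\le M^{-16}$, so that $k$ is of order $\log M$. Let $\ell:=\lfloor cM^2/(k^4N^2)\rfloor$, with $c\le1$ so small that $8Nn_\ell\le M$.

The device keeps one extra qubit, which is idle during a round of Lemma IV.5. When a round is completed or interrupted, the device compresses the qubit and the output of the round into one qubit, and starts a new round. By Lemma A.1, this multiplies the cost by at most $576M^{11}$. If fewer than $k\ell$ copies remain at the start of a round, they are measured in a fixed basis.

Let $Z(n)$ be the least number such that, from any initial qubit pair $(A,B)$, processing $n$ copies costs at most $Z(n)Q^nQ_\alpha(A\|B)$. For $n<k\ell$ we have $Z(n)\le C_M$. For $n\ge k\ell$ and large $M$, Lemma IV.5 gives

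$$Z(n)\le CM^{13}Z(n-k\ell)+CM^{13}\delta\ell\max_{n'<n}Z(n')\le M^{14}Z(n-k\ell)+\tfrac12\max_{n'<n}Z(n').$$

By induction, $Z(n)\le C_M(2M^{14})^{n/(k\ell)}\le C_Me^{Cn/\ell}$. Finally, $1/\ell\le C(\log M)^{d(d-1)+4}/M^2$. $\square$

## V. ERROR EXPONENTS WITH A FINITE QUANTUM MEMORY

Define

$$\mathrm{Ch}_M:=\sup\ \liminf_n-\tfrac1n\log\big[\varepsilon_{\rm I}(T_n)+\varepsilon_{\rm II}(T_n)\big],$$

$$H_{r,M}:=\sup\ \liminf_n-\tfrac1n\log\varepsilon_{\rm I}(T_n),\qquad H^*_{r,M}:=\inf\ \limsup_n-\tfrac1n\log\big[1-\varepsilon_{\rm I}(T_n)\big].$$

The optimizations run over sequences of tests $T_n\in\mathcal T_{n,M}$. In the last two we require $\liminf_n-\frac1n\log\varepsilon_{\rm II}(T_n)\ge r$.

### A. The direct exponents

**Theorem V.1.** Let $\rho,\sigma$ be invertible, non-commuting states in dimension $d<\infty$. Let $\Delta_M$ be either $\mathrm{Ch}-\mathrm{Ch}_M$, or $H_r-H_{r,M}$ for a fixed $r\in(0,D(\rho\|\sigma))$. There are $c,C>0$ such that

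$$\frac c{M^2}\le\Delta_M\le C\frac{(\log M)^{d(d-1)+4}}{M^2},\qquad M\ge2.$$

*Proof.* The function $\psi$ is strictly convex, with $\psi(0)=\psi(1)=0$ and $\psi'(1)=D(\rho\|\sigma)$. For the Chernoff exponent, take the $\alpha\in(0,1)$ with $\psi'(\alpha)=0$. Proposition III.3 then gives the lower bound.

For the Hoeffding exponent, the supremum in (1) is attained at the unique $\alpha\in(0,1)$ with $r=\alpha\psi'(\alpha)-\psi(\alpha)$. With $a=\psi'(\alpha)$, we have

$$H_r=-\psi(\alpha)-(1-\alpha)a=r-a.$$

An admissible sequence of tests therefore satisfies $e^{na}\varepsilon_{\rm II}(T_n)\le e^{-nH_r+o(n)}$. By Proposition III.3, its type I exponent is at most $H_r-c/M^2$.

For the upper bound we may assume that $M$ is large. Let $\eta:=C(\log M)^{d(d-1)+4}/M^2$. Apply the instrument of Proposition IV.6, and use (2) on each final pair. For every real $a'$ this gives tests $T_n\in\mathcal T_{n,M}$ with

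$$\varepsilon_{\rm I}(T_n)+e^{na'}\varepsilon_{\rm II}(T_n)\le C_M\,e^{n[\psi(\alpha)+(1-\alpha)a'+\eta]}.$$

In the Chernoff case, $a'=0$ gives $\mathrm{Ch}_M\ge\mathrm{Ch}-\eta$. In the Hoeffding case, $a'=(r+\psi(\alpha)+\eta)/\alpha$ gives type II exponent at least $r$ and type I exponent at least $H_r-\eta/\alpha$. $\square$

### B. The strong converse exponent

**Theorem V.2.** Let $\rho,\sigma$ be invertible, non-commuting, finite-dimensional states, and let $D(\rho\|\sigma)<r<r_{\max}$. There are $c,C>0$ such that

$$\frac c{M^2}\le H^*_{r,M}-H_r^*\le C\frac{(\log M)^4}{M^2},\qquad M\ge2.$$

The logarithm can be omitted if all ratios of eigenvalues of $\sigma$ are integer powers of one number. This includes all qubit states.

*Proof.* In this range of $r$, the supremum defining $H_r^*$ is attained at some $s\in(0,1)$ [8, Section IV C]. Proposition III.6 at this $s$ gives the lower bound.

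For the upper bound, consider $F(r'):=H^*_{r',M}$ for $r'\ge0$. This function is non-negative and non-decreasing, and $F(0)=0$. It is $1$-Lipschitz, because a test can be multiplied by $e^{-nb}$ for $b\geq0$ using classical randomness. It is convex, because two tests can be run on consecutive parts of the sample, accepting when both accept.

In particular $F(r)\le r$, so we may assume that $M$ is large. Let $\eta$ be the error term in Proposition IV.3, and let $s_0\in[0,1]$ be the slope of a supporting line of $F$ at $r$. If $s_0=0$, then $F(r)=0$ and there is nothing to prove.

Otherwise take $\lambda\in(0,1)$, and let $T$ be the test of Proposition IV.3 for $s=\lambda s_0$. Put $r'=-\frac1m\log\operatorname{Tr}\sigma_mT$. Repeating $T$ on consecutive blocks, and accepting when all repetitions accept, shows that

$$F(r')\le sr'-\tilde\psi(s)+\eta.$$

On the other hand, $F(r')\ge\lambda F(r')\ge\lambda F(r)+s(r'-r)$. Hence

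$$\lambda F(r)\le sr-\tilde\psi(s)+\eta\le H_r^*+\eta.$$

Letting $\lambda\nearrow1$ finishes the proof. $\square$

Inverting these bounds gives the memory cost in qubits.

**Corollary V.3.** Under the assumptions of Theorem V.1 or Theorem V.2, let $M(\varepsilon)$ be the least memory dimension with which the corresponding exponent is within $\varepsilon$ of its unrestricted value. Then, as $\varepsilon\searrow0$,

$$\tfrac12\log_2\tfrac1\varepsilon-O(1)\ \le\ \log_2M(\varepsilon)\ \le\ \tfrac12\log_2\tfrac1\varepsilon+O\big(\log\log\tfrac1\varepsilon\big).$$

**Remark V.4.** Neither assumption on the states can simply be dropped from the lower bounds. Commuting states can be tested optimally with $M=1$, and two pure states with $M=2$ [14].

## VI. CONCLUSION

For invertible, non-commuting, finite-dimensional states, we have determined the quantum memory needed to approach the Chernoff exponent, and the Hoeffding and strong converse exponents in the stated ranges of rates. No finite memory attains them. Accuracy $\varepsilon$ costs $\frac12\log_2(1/\varepsilon)$ qubits to leading order, independently of the number of copies. The two families of Rényi relative entropies singled out in [8] behave differently under measurements, but the exponents that they govern have the same leading memory cost.

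The logarithmic factors remain undetermined, except in the lattice case of Theorem V.2. We have also not determined the constants or their dependence on the dimension. The estimates are not claimed to be uniform as $r$ approaches the endpoints of the stated ranges.

## Appendix A: Resetting the memory

**Lemma A.1.** Let $A,B\ge0$ act on a space of dimension $N$. There is an instrument with output dimensions at most $2$ such that, for all $\alpha\in(0,1)$,

$$\sum_yQ_\alpha(A_y\|B_y)\le576N^{11}\,Q_\alpha(A\|B).$$

The proof orthogonalizes eigenvectors of $A$ and $B$ against each other, an idea used for multiple hypothesis testing in [25, 26].

*Proof.* Let $(e_i)$ and $(f_j)$ be orthonormal eigenbases of $A$ and $B$, with decreasingly ordered eigenvalues $(p_i)$ and $(q_j)$. Let $E_i$ and $F_j$ now denote the projections onto the spans of the first $i$ and the first $j$ of these vectors. Put $\epsilon_{ij}:=\|E_iF_j\|$. It increases in both indices, and

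$$p_i^\alpha q_j^{1-\alpha}\epsilon_{ij}^2\le Q:=Q_\alpha(A\|B).\tag{A1}$$

Let $\eta:=1/(8N^5)$. Call $(i,j)\in\{1,\dots,N\}^2$ *small* if $\epsilon_{ij}<\eta$, and *large* otherwise. All positions $(i,N)$ and $(N,j)$ are large. Positions are ordered coordinatewise.

For $1\le i,j\le N+1$, let $\Pi_{ij}$ project onto the orthocomplement of $e_1,\dots,e_{i-1},f_1,\dots,f_{j-1}$. A unit vector $x$ in its range satisfies

$$\langle x,Ax\rangle\le p_i,\qquad\langle x,Bx\rangle\le q_j.\tag{A2}$$

The projections $R_{ij}:=\Pi_{ij}-\Pi_{i+1,j}$ and $R'_{ij}:=\Pi_{ij}-\Pi_{i,j+1}$ have rank at most one. Write $R_{ij}=|x_{ij}\rangle\langle x_{ij}|$, and put

$$\Delta_{ij}:=R_{ij}-R_{i,j+1}=R'_{ij}-R'_{i+1,j}.$$

We first show that $\|\Delta_{ij}\|\le\epsilon_{ij}$ for small $(i,j)$. Write $\epsilon=\epsilon_{ij}$. The vector $\Pi_{ij}(ae_i+bf_j)$ has the form $e+f$, where $e\in\operatorname{ran}E_i$, $f\in\operatorname{ran}F_j$, $\|e\|\ge|a|$ and $\|f\|\ge|b|$. It is also a projection of $ae_i+bf_j$. Hence

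$$(1-\epsilon)(|a|^2+|b|^2)\le\|a\Pi_{ij}e_i+b\Pi_{ij}f_j\|^2\le(1+\epsilon)(|a|^2+|b|^2).$$

Let $\chi$ be the modulus of the inner product of the normalizations of $\Pi_{ij}e_i$ and $\Pi_{ij}f_j$. Choose $a,b$ to normalize these two vectors, with the two extreme relative phases. This gives $\frac{1+\chi}{1-\chi}\le\frac{1+\epsilon}{1-\epsilon}$, so $\chi\le\epsilon$. Now $\Delta_{ij}$ is the sum of the projections onto the two vectors, minus the projection onto their span. Its norm is therefore $\chi$.

For a position $o=(i,j)$ let $S_o:=\sum_{k\ge i}R_{k,j(k)}$, where $j(k)$ is the least $l\ge j$ for which $(k,l)$ is large. Telescoping gives

$$\Pi_o=S_o+\sum_{o'\ge o,\ o'\text{ small}}\Delta_{o'}.\tag{A3}$$

All these operators are supported in the range of $\Pi_o$. As $N^2\eta\le1/2$, we get $S_o\ge\Pi_o/2$.

Let $\mathcal L$ be the set of large positions, and let $\Delta$ be the sum of $\Delta_o$ over all small $o$. Expand $\Delta_o=S_o(S_o^{-1}\Delta_oS_o^{-1})S_o$, with inverses taken on the support, and sum over $o$. This yields

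$$\Delta=\sum_{a,b\in\mathcal L}c_{ab}|x_a\rangle\langle x_b|,\qquad c_{ba}=\overline{c_{ab}},\qquad|c_{ab}|\le4N^2\min\{\eta,\epsilon_{a\wedge b}\}.\tag{A4}$$

Here $a\wedge b$ is the coordinatewise minimum. Indeed, a small $o$ contributes to $c_{ab}$ only if $o\le a\wedge b$, and then by at most $4\epsilon_o$.

Let $i(l)$ be the least $i$ for which $(i,l)$ is large. Telescope each term of $I-\Pi_{1j}=\sum_{l<j}R'_{1l}$ in the first index, and add (A3) for $o=(1,j)$. For every $j$ this gives

$$I=\Delta+S_{(1,j)}+\sum_{l<j}R'_{i(l),l}.$$

Each $R_a$ with $a\in\mathcal L$ occurs in at least one $S_{(1,j)}$. Averaging over $j=1,\dots,N$, we obtain

$$I=\Delta+\frac1N\sum_{a\in\mathcal L}|x_a\rangle\langle x_a|+\sum_\nu|v_\nu\rangle\langle v_\nu|,\tag{A5}$$

where each $v_\nu$ lies in the range of $\Pi_a$ for some large $a$.

Let $\lambda:=1/(2N|\mathcal L|)$ and $\gamma_{ab}:=c_{ab}/(2\lambda)$. By (A4),

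$$|\gamma_{ab}|\le\tfrac12\min\{1,\epsilon_{a\wedge b}/\eta\}.$$

By (A5), the operators $\langle v_\nu|$ together with

$$K_{ab}:=\sqrt\lambda\ \Gamma(\gamma_{ab})^{1/2}\begin{pmatrix}\langle x_a|\\\langle x_b|\end{pmatrix},\qquad a,b\in\mathcal L,$$

form an instrument with output dimensions at most $2$.

By (A1) and (A2), the outcomes $\nu$ cost at most $\sum_\nu\|v_\nu\|^2Q/\eta^2\le NQ/\eta^2$. For $K_{ab}$ use Lemma II.2, with two blocks and $\delta=1/2$. The two diagonal terms are at most $\lambda Q/\eta^2$ each, because $a$ and $b$ are large. So are the two off-diagonal terms, because $x_a$ and $x_b$ both lie in the range of $\Pi_{a\wedge b}$. The total cost is therefore at most

$$\big(N+16\lambda|\mathcal L|^2\big)\frac Q{\eta^2}\le\frac{9NQ}{\eta^2}=576N^{11}Q.\qquad\square$$
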